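# A Short Proof of the Correspondence between $c$-Optimal Designs and a Semidefinite Program

Claude

*Autonomous unpublished manuscript*

**Abstract**

Qi (2009) proved that, on a finite regression range and for a nonzero estimable $c$, the $c$-optimal designs are the normalized solutions of a semidefinite programming problem (SDP), with the squared Elfving norm of $c$ as the scale factor. We derive this from a cycle of three elementary implications. The proof uses neither duality, Schur complements, the Gauss–Markov theorem nor the Elfving theorem, which follows as a corollary. It extends to Borel designs on a compact range. For a finite range we also give a short proof of a necessary and sufficient condition for uniqueness. This corrects a sign in the uniqueness theorem of Qi's preprint, which is false as printed.

**Keywords:** Elfving theorem, Semidefinite programming, Optimal designs, Cauchy–Schwarz inequality, Uniqueness.

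## 1 Introduction

Elfving (1952) showed that the best design for estimating one linear combination of regression parameters can be read off from the point where a ray leaves a convex set. The problem has since been linked to convex duality (Pukelsheim 1980), to linear programming (Harman and Jurík 2008) and to conic programming (Qi 2009, Richtárik 2009, Sagnol 2011a, 2011b). Pukelsheim (2006) gives a full account of the classical theory. This paper gives a short, self-contained proof of the main theorem of Qi (2009), numbered 3.2 there.

Let $\mathcal X=\{x_1,\dots,x_n\}\subset\mathbb R^k$ have linear span $\mathcal L(\mathcal X)$. An observation at $x\in\mathcal X$ has mean $\theta'x$, and the quantity to be estimated is $c'\theta$ for a fixed $c\neq0$. A design is a probability vector $\xi=(\xi_1,\dots,\xi_n)'$. We write
$$E_\xi f:=\sum_{i=1}^n\xi_if(x_i),\qquad M(\xi):=E_\xi(xx').$$
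A design is optimal if it solves
$$\min_\xi\ v(\xi),\qquad v(\xi):=\begin{cases}c'M(\xi)^-c,& c\in\operatorname{range}M(\xi),\\ +\infty,&\text{otherwise,}\end{cases}\tag{1}$$
where $M^-$ is any matrix with $MM^-M=M$. The SDP in question is
$$\min_{y\in\mathbb R^n}\ 1_n'y\qquad\text{s.t.}\qquad\sum_{i=1}^ny_ix_ix_i'\succeq cc',\quad y\ge0.\tag{2}$$
Here $1_n$ is the all-ones vector and $\succeq$ is the positive semidefinite order. The Elfving set and the Elfving norm of $c$ are
$$\mathcal R:=\operatorname{conv}(\mathcal X\cup-\mathcal X),\qquad\rho:=\inf\{r\ge0:\ c\in r\mathcal R\}.$$
Qi's theorem says that, for $c\in\mathcal L(\mathcal X)$, the maps $\xi\mapsto\rho^2\xi$ and $y\mapsto y/1_n'y$ exchange the optimal solutions of (1) and (2).

We know of two earlier routes to this result. Qi's proof uses strong duality for SDP, a rank-one dual solution obtained from a supporting hyperplane, the Karush–Kuhn–Tucker conditions and the Elfving theorem.

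The second route is shorter. Two applications of the Schur complement lemma and a rescaling turn (1) into (2); see Sagnol (2011b, Section 3), where resource constraints are also allowed. The scale factor is then identified as $\rho^2$ by the Elfving theorem. The short proof of that theorem starts from the Gauss–Markov theorem; see Elfving (1952) and Sagnol (2011a, Theorem 3.1).

In terms of Lemma 2.1 below, the second route imports two equivalences, both for possibly singular matrices: (a)$\Leftrightarrow$(b) from the Schur complement lemma and (b)$\Leftrightarrow$(c) from the Gauss–Markov theorem. We prove the cycle (a)$\Rightarrow$(b)$\Rightarrow$(c)$\Rightarrow$(a) instead. Its first two steps substitute a solution of $M(\xi)g=c$. Its last step is one Cauchy–Schwarz inequality, which supplies the remaining half of both classical results at once. Neither result then has to be quoted, and no bordered matrix or best linear estimator is constructed.

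The simplification lies in this arrangement, and the ingredients are classical. In particular, (a)$\Leftrightarrow$(c) is a special case of the factorization lemma of Douglas (1966), and the estimate (4) below is Elfving's.

Section 2 proves the cycle. Section 3 deduces feasibility, the correspondence and the Elfving theorem, and then treats uniqueness. Section 4 covers compact $\mathcal X$, and Section 5 concludes.

## 2 Preliminaries

Fix a design $\xi$ and put $M=M(\xi)$. Since $M$ is symmetric, its range is the orthogonal complement of its kernel. If $c=Mg$, then $c'M^-c=g'MM^-Mg=g'Mg$, so
$$v(\xi)=g'Mg=c'g=E_\xi\big[(x'g)^2\big].\tag{3}$$

**Lemma 2.1** *For a design $\xi$ and a number $\delta>0$, the following are equivalent:*

*(a) $\delta M(\xi)\succeq cc'$;*

*(b) $v(\xi)\le\delta$;*

*(c) $c=E_\xi(ax)$ for some function $a:\mathcal X\to\mathbb R$ with $E_\xi(a^2)\le\delta$.*

**Proof.** (a)$\Rightarrow$(b). We have $(c'd)^2\le\delta\,d'Md$ for all $d\in\mathbb R^k$. So $c$ is orthogonal to $\ker M$, and $c=Mg$ for some $g$. Taking $d=g$ and using (3) gives $v(\xi)^2\le\delta\,v(\xi)$.

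(b)$\Rightarrow$(c). Write $c=Mg$, take $a(x)=x'g$ and use (3).

(c)$\Rightarrow$(a). For every $d$, the Cauchy–Schwarz inequality gives
$$(c'd)^2=\big(E_\xi(a\,x'd)\big)^2\le E_\xi(a^2)\,E_\xi\big[(x'd)^2\big]\le\delta\,d'Md.\qquad\square$$

## 3 Optimal Designs via SDP (2)

As $c\ne0$, the vector $y=0$ is infeasible in (2). The feasible points are therefore exactly the vectors $y=\delta\xi$ for which $(\xi,\delta)$ satisfies (a), and the objective value at such a point is $\delta$. This gives Qi's feasibility criterion.

**Proposition 3.1** *For $c\neq0$, problem (2) has a feasible point if and only if $c\in\mathcal L(\mathcal X)$.*

**Proof.** Condition (c) forces $c\in\mathcal L(\mathcal X)$. Conversely, if $\xi$ is uniform, every vector in $\mathcal L(\mathcal X)$ has the form $E_\xi(ax)$, so (c) holds for large $\delta$. $\square$

From now on $0\ne c\in\mathcal L(\mathcal X)$. Then $\rho$ is finite. Since $\mathcal R$ is compact, $\rho>0$ and $c\in\rho\mathcal R$.

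**Theorem 3.2** *Let $\mathcal X$ be finite and $0\ne c\in\mathcal L(\mathcal X)$. Problems (1) and (2) both have minimum value $\rho^2$. The map $\xi\mapsto\rho^2\xi$ is a bijection from the optimal designs of (1) onto the optimal solutions of (2), with inverse $y\mapsto y/1_n'y$.*

**Proof.** We show that $\rho^2$ is the least $\delta$ for which some design satisfies (c).

Suppose (c) holds. Then $t:=E_\xi|a|$ is positive, and $c/t$ is a convex combination of points $\pm x_i$ with weights $\xi_i|a(x_i)|/t$. Hence $\rho\le t$, and
$$\rho^2\le(E_\xi|a|)^2\le E_\xi(a^2)\le\delta.\tag{4}$$

On the other hand, $c\in\rho\mathcal R$ means that $c=\rho\sum_i(p_i-q_i)x_i$ with $p_i,q_i\ge0$ and $\sum_i(p_i+q_i)=1$. Put $\xi_i=p_i+q_i$. Since $|p_i-q_i|\le\xi_i$, we have $c=E_\xi(ax)$ with $|a|\le\rho$. So (c) holds with $\delta=\rho^2$.

By Lemma 2.1, $\rho^2$ is also the least $\delta$ possible in (b) and in (a), that is, the minimum of (1) and of (2). At $\delta=\rho^2$, (b) says that $\xi$ is optimal for (1), and (a) says that $\rho^2\xi$ is optimal for (2). Every optimal $y$ has this form because $1_n'y=\rho^2$. $\square$

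This completes the proof of the main theorem. The case of equality in (4) gives the Elfving theorem, together with Qi's Corollary 3.4.

**Corollary 3.3** *Under the assumptions of Theorem 3.2, a design $\xi$ is optimal if and only if*
$$c/\rho=E_\xi(\epsilon x)\tag{5}$$
*for a function $\epsilon$ with values $\pm1$ on the support of $\xi$. If $x_1,\dots,x_n$ are linearly independent and $c=\sum_iu_ix_i$, the only optimal solution of (2) is $y_i=|u_i|\sum_j|u_j|$.*

**Proof.** If (5) holds, then $a=\rho\epsilon$ satisfies (c) with $\delta=\rho^2$. Conversely, if $\xi$ is optimal, then (c) holds with $\delta=\rho^2$, and (4) gives $E_\xi|a|=\rho$ and $E_\xi(a^2)=\rho^2$. So $E_\xi\big[(|a|-\rho)^2\big]=0$, and $\epsilon=a/\rho$ is as required.

Under linear independence, (5) forces $\rho\xi_i=|u_i|$. Thus $\rho=\sum_j|u_j|$ and $y_i=\rho|u_i|$. $\square$

We turn to uniqueness. As in Qi (2009), let $h$ define a hyperplane supporting $\mathcal R$ at $c/\rho$, so that
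$$c'h=\rho,\qquad|x_i'h|\le1\quad(i=1,\dots,n).\tag{6}$$
For $w\in\mathbb R^n$ put $Z(w):=\sum_iw_ix_ix_i'-cc'$. Given an optimal solution $y$ of (2), let
$$\mathcal I:=\{i:\ |x_i'h|=1\},\qquad\mathcal I_0:=\{i\in\mathcal I:\ y_i=0\},$$
and let the columns of $P_\beta$ be an orthonormal basis of the kernel of $Z(y)-hh'$.

**Theorem 3.4** *Under the assumptions of Theorem 3.2, let $y$ be optimal for (2) and let $h$ satisfy (6). Then $y$ is the only optimal solution if and only if the system*
$$\sum_{i\in\mathcal I}z_i(x_i'h)x_i=0,\qquad z_i\ge0\quad(i\in\mathcal I_0)\tag{7}$$
*has no nonzero solution $(z_i)_{i\in\mathcal I}$. Moreover, every solution of (7) satisfies*
$$P_\beta'\Big(\sum_{i\in\mathcal I}z_ix_ix_i'\Big)P_\beta\succeq0.\tag{8}$$

**Proof.** We claim that $w$ is optimal for (2) if and only if
$$w\ge0,\qquad w_i=0\quad(i\notin\mathcal I),\qquad\sum_iw_i(x_i'h)x_i=\rho c.\tag{9}$$
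If $w$ is optimal, then $1_n'w=\rho^2=(c'h)^2$, so
$$0\le h'Z(w)h=\sum_iw_i\big((x_i'h)^2-1\big)\le0.$$
Hence $w$ vanishes off $\mathcal I$. Since $Z(w)\succeq0$, we also get $Z(w)h=0$, which is the last equation in (9). Conversely, if (9) holds, multiplying that equation by $h'$ gives $1_n'w=\rho^2$. The design $w/\rho^2$ then satisfies (5) with $\epsilon(x)=x'h$, so $w$ is optimal by Theorem 3.2.

By the claim, a second optimal solution $w$ gives the nonzero solution $z=w-y$ of (7). Conversely, if $z$ solves (7) and is extended by zero off $\mathcal I$, then $y+tz$ satisfies (9) for small $t>0$. This proves the criterion.

Finally, multiply $(Z(y)-hh')P_\beta=0$ on the left by $h'$. Since $Z(y)h=0$ and $h\ne0$, we get $h'P_\beta=0$, and hence $Z(y)P_\beta=0$. The inequality $P_\beta'Z(y+tz)P_\beta\succeq0$ therefore reduces to (8). $\square$

The passage from (9) to (7) is the usual test for uniqueness in linear programming (cf. Mangasarian 1979). Zhang, Yin and Cheng (2012) give a related criterion for $\ell_1$ minimization. Harman, Filová and Rosa (2023) study polytopes like (9) for other design criteria.

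Theorem 3.6 of Qi's preprint asserts uniqueness whenever (7), together with the *reverse* of inequality (8), has only the zero solution. That statement is false.

**Example 3.5** Take
$$x_1=(1,-1)',\quad x_2=(1,0)',\quad x_3=(1,1)',\quad c=h=(1,0)'.$$
Then $\rho=1$ and $y=(0,1,0)'$ is optimal, with $Z(y)=0$, $\mathcal I=\{1,2,3\}$, $\mathcal I_0=\{1,3\}$ and $P_\beta=(0,1)'$. The reverse of (8) reads $z_1+z_3\le0$, and with (7) it forces $z=0$. Yet $w=(\tfrac12,0,\tfrac12)'$ is also optimal, because $1_3'w=1$ and $\sum_iw_ix_ix_i'$ is the identity matrix.

The cause is a minus sign lost in the display after equation (29) of the preprint; we have not examined later versions. Once the sign is restored, Theorem 3.4 shows that the matrix inequality is redundant and that Qi's condition is necessary as well as sufficient.

## 4 Generalization to Compact $\mathcal X$

Let $\mathcal X\subset\mathbb R^k$ be compact. Allow a design to be any Borel probability measure on $\mathcal X$, with $E_\xi$ denoting integration. The counterpart of (2) is
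$$\min_\mu\ \mu(\mathcal X)\qquad\text{s.t.}\qquad\int_{\mathcal X}xx'\,d\mu\succeq cc',\tag{10}$$
over finite nonnegative Borel measures $\mu$. Qi (2009, Section 4) indicates this extension and omits the details.

**Theorem 4.1** *Let $\mathcal X$ be compact and $0\ne c\in\mathcal L(\mathcal X)$. Problems (1) and (10) both have minimum value $\rho^2$, attained at finitely supported measures. The map $\xi\mapsto\rho^2\xi$ is a bijection between their sets of optimal solutions.*

**Proof.** Lemma 2.1 holds with the same proof, taking $a\in L^2(\xi)$. The set $\mathcal R$ is compact, being the convex hull of a compact subset of $\mathbb R^k$. So $c/\rho$ is a finite convex combination of points of $\mathcal X\cup-\mathcal X$. As before, this gives a finitely supported design satisfying (c) with $\delta=\rho^2$.

For (4), let (c) hold and put $t=E_\xi|a|>0$. Then $c/t$ is the mean of $\operatorname{sign}(a(x))\,x$ under the probability measure $|a|\,d\xi/t$. This function takes values in the compact convex set $\mathcal R$, so $c/t\in\mathcal R$ and (4) follows. The last paragraph of the proof of Theorem 3.2 now applies, with $\mu(\mathcal X)$ in place of $1_n'y$. $\square$

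The bijection preserves supports, so the theorem also holds when both problems are restricted to finitely supported measures.

## 5 Conclusion

For each design, feasibility in the SDP, a bound on the variance and a representation of $c$ with bounded second moment are the same condition. The first two forms give Qi's correspondence, and the third identifies its scale factor and yields the Elfving theorem. A supporting hyperplane enters only in the uniqueness criterion for finite $\mathcal X$, where the linear system (9) replaces the tangent cones and the constraint qualification of the original argument.
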